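# Polynomial tensor train ranks for parabolic problems with many local parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The a priori analysis of tensor reduced order models (ROMs) assumes that the snapshot tensor has been compressed to accuracy $\varepsilon$, uniformly over the sampled parameters. It leaves open which ranks this requires. We bound the ranks for uniformly coercive linear parabolic problems with time-independent coefficients and Dirichlet conditions in two or three space dimensions, discretized by backward Euler and finite elements on uniformly refined meshes. Each of the $D$ parameters controls the data on one cell of a regular partition of the domain. If the cells are numbered along a coordinate direction, then tensor train ranks of at most $C(D/\varepsilon)^\kappa$ suffice, and the cores can be computed from the cell matrices in polynomial time. The constants depend on the coefficient bounds and the geometry, but not on the mesh size, the time step or the sampling set. Neither decay of the influence of the parameters nor smoothness of the data is assumed. An example shows that a power of $D$ is necessary even at a fixed accuracy, although each single unfolding has an $\varepsilon$-rank bounded independently of $D$.

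## 1. Introduction

A tensor ROM arranges the solutions of a parametric problem in a tensor indexed by space, time and $D$ parameters. It builds its reduced spaces from a low-rank tensor decomposition (LRTD) of that tensor [16]. For linear parabolic problems, Mamonov and Olshanskii [17] bounded the error of this LRTD–ROM, uniformly in the parameters, in terms of the compression accuracy $\varepsilon$. They left open how the ranks depend on $\varepsilon$ and on the equation. They also reported that with five parameters the size of the full tensor already limited their computations. Later analyses [14, 21] likewise take the compression accuracy as given.

The known rank bounds for parametric diffusion are of two kinds. Bounds independent of $D$ follow from sparse polynomial approximation and require the influence of the parameters to decay [8]. For equally important affine parameters, a truncated Neumann series gives ranks $\binom{D+k}{k}$ with $k\simeq\log(1/\varepsilon)$, which is not polynomial in $D$ and $1/\varepsilon$ jointly. Bachmayr and Cohen [2] improved this for the separation of space from the parameters, notably in one space dimension and for a $2\times2$ checkerboard. For many subdomains in two or three dimensions, the success of hierarchical tensor formats has, to our knowledge, remained a numerical observation [3, 4].

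General results on tensor approximation do not close this gap. Kressner and Uschmajew [15] compare the convergence of Richardson's iteration with its rank growth. Their exponent involves the Kronecker rank of the operator, which here grows with $D$. The size-independent bounds of Gelß et al. [12], based on the area law argument of [1], concern nearest-neighbor chains. Both works use Euclidean norms, whereas [17] needs the maximum over the parameters. Budzinskiy's bound in the maximum norm [7] has a constant that grows superexponentially with the order of the tensor.

This paper proves that tensor train (TT) ranks polynomial in $D$ and $1/\varepsilon$ suffice in the norm of [17]. We assume that the problem is uniformly coercive with time-independent coefficients, that each parameter acts on its own cell of a regular partition, and that the cells are numbered along a coordinate direction. The contrast of the coefficients may be any fixed number, and it enters the exponent. The dependence on each parameter may be discontinuous. The proof is constructive and never forms the full tensor.

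We write the solution as a Richardson series in the BPX frame [6, 13] and expand it into a sum over walks on the frame indices. A walk is cheap to describe at a cut of the tensor train unless it makes many changes of scale near the corresponding interface. The difficulty is to discard the expensive walks at all cuts simultaneously, because the sum is controlled only through cancellation. We do this by inclusion–exclusion over subtrees of a dyadic tree. The auxiliary tools are classical: the martingale paraproduct estimate, exponential conjugation as in Combes and Thomas [9], a John–Nirenberg argument, and the view of tensor trains as weighted automata [10].

Section 2 states the problem and the assumptions, and Section 3 recalls the tensor notation and the LRTD–ROM. Section 4 derives the multilevel expansion. The rank bounds are proved in Section 5 and applied to the ROM in Section 6. Section 7 gives the example for the lower bound.

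## 2. Problem formulation

Let $\Omega\subset(0,1)^d$, $d=2,3$, be a Lipschitz polytope. We write $(\cdot,\cdot)_0$ and $\|\cdot\|_0$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_1$ for the norm of $H^1(\Omega)$. The parameter $\alpha=(\alpha_1,\dots,\alpha_D)$ ranges over a product $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_D$ of arbitrary sets. Consider
$$
u_t-\nabla\cdot(\mathsf a\nabla u)+\mathsf b\cdot\nabla u+\mathsf c\,u=f-\nabla\cdot\mathbf f\quad\text{in }\Omega\times(0,T),\qquad u|_{\partial\Omega}=0,\quad u|_{t=0}=u_0 .
$$
The real coefficients $\mathsf a$ (a matrix), $\mathsf b$ and $\mathsf c$ depend on $x$ and $\alpha$, but not on $t$. The associated bilinear form is denoted by $a_\alpha$.

Let $\mathcal T_0,\mathcal T_1,\dots$ be nested, conforming, uniformly shape-regular simplicial meshes obtained by uniform refinement, with element diameters $\simeq2^{-s}$ in $\mathcal T_s$. Let $V_h\subset H^1_0(\Omega)$ be the Lagrange space of degree $m$ on $\mathcal T_J$, with $h=2^{-J}$ and $M=\dim V_h$. Put $\Delta t=T/N$. The full order model (FOM) starts from the $L^2$-projection $u_h^0$ of $u_0$ and solves, for $n=1,\dots,N$,
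$$
\Big(\frac{u_h^n-u_h^{n-1}}{\Delta t},v\Big)_0+a_\alpha(u_h^n,v)=F^n(v):=(f^n,v)_0+(\mathbf f^n,\nabla v)_0\qquad\forall v\in V_h. \tag{2.1}
$$

Let $\Omega_1,\dots,\Omega_D$ be disjoint nonempty open subsets, called cells, that cover $\Omega$ up to a null set. Put $\Sigma=\bigcup_j\partial\Omega_j$. We make four assumptions.

**(A1) Uniform bounds.** For all $\alpha\in\mathcal A$ the coefficients are bounded by $C_a$ in $L^\infty(\Omega)$, we have $a_\alpha(v,v)\ge c_a\|v\|_1^2$ on $H^1_0(\Omega)$, and
$$\|u_0\|_0^2+\Delta t\sum_{n=1}^N\big(\|f^n\|_0^2+\|\mathbf f^n\|_0^2\big)\le1 .$$

**(A2) Local parameters.** The restrictions of $\mathsf a,\mathsf b,\mathsf c,f^n,\mathbf f^n,u_0$ to $\Omega_j$ depend only on $\alpha_j$.

**(A3) Regular partition.** The cells have diameter at most $H\le1$. For every ball $B$ of radius $r\le H$ and every $\rho\le r$,
$$|\{x\in B:\operatorname{dist}(x,\Sigma)\le\rho\}|\le C_\Sigma\,\rho\, r^{d-1}.$$

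**(A4) Sweep order.** One can choose a point in each $\Omega_j$ so that the first coordinates $\xi_j$ of these points satisfy $\xi_1\le\dots\le\xi_D$.

Throughout, $C$, $c$, $\kappa$ and their indexed variants are positive constants that depend only on $\Omega$, the mesh family, $m$, $T$, $c_a$, $C_a$ and $C_\Sigma$. The standard energy estimate gives
$$
\max_n\|u_h^n\|_0^2+\Delta t\sum_{n=1}^N\|u_h^n\|_1^2\le C. \tag{2.2}
$$

**Remark 1 (The assumptions).** Assumption (A3) holds if the cells are intersections of $\Omega$ with convex sets of diameter at most $H$ and each ball of radius $H$ meets a bounded number of them. Checkerboards are an example. The mesh need not resolve the cells, and (A4) can always be arranged by renumbering. The parameter $\alpha_j$ may be a conductivity, or it may describe the position and shape of an inclusion in $\Omega_j$.

## 3. Tensor preliminaries and the LRTD–ROM

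Choose sampling sets $\widehat{\mathcal A}_j\subset\mathcal A_j$ with $K_j$ elements, and let $\widehat{\mathcal A}$ be their product. The snapshot tensor $\boldsymbol\Phi$, of size $M\times N\times K_1\times\dots\times K_D$, holds the nodal values of $u_h^n(\alpha)$ for $\alpha\in\widehat{\mathcal A}$. Any tensor $\boldsymbol\Psi$ of this size represents functions $v^n(\alpha)\in V_h$. Following [17], we set
$$
|||\boldsymbol\Psi|||_0=\max_{\alpha\in\widehat{\mathcal A}}\Big(\Delta t\sum_{n=1}^N\|v^n(\alpha)\|_0^2\Big)^{1/2}.
$$

A tensor train [18] is a tensor whose entries are matrix products,
$$
\widetilde{\boldsymbol\Phi}_{i,n,\alpha_1,\dots,\alpha_D}=G_x(i)\,G_t(n)\,G_1(\alpha_1)\cdots G_D(\alpha_D),
$$
where the first factor is a row and the last is a column. The factors are the cores, and their inner dimensions are the TT ranks. Ranks add under summation. Taking the real part of a complex train at most doubles them. The *unfolding at cut $j$* is the matrix with row index $(i,n,\alpha_1,\dots,\alpha_j)$ and column index $(\alpha_{j+1},\dots,\alpha_D)$.

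We use the LRTD–ROM of [17] with piecewise constant interpolation in the parameters and with the SVD taken in the $L^2$ inner product. Given $\alpha\in\mathcal A$, choose a nearby sample $\widehat\alpha\in\widehat{\mathcal A}$ and extract the functions $\widetilde u^1,\dots,\widetilde u^N$ represented by $\widetilde{\boldsymbol\Phi}$ at $\widehat\alpha$. Let $V^\ell(\alpha)$ be spanned by their first $\ell$ proper orthogonal decomposition (POD) modes, or by all modes if there are fewer. The ROM solution $u_\ell^n$ solves (2.1) with $V^\ell(\alpha)$ in place of $V_h$.

## 4. Multilevel expansion of the snapshots

In Sections 4 and 5 all spaces are complex and all forms are sesquilinear. For $\operatorname{Re}z\ge0$ put
$$
a_z(u,v)=z(u,v)_0+a_\alpha(u,v),\qquad\|v\|_z^2=\|v\|_1^2+|z|\,\|v\|_0^2 .
$$
With $\varsigma=1-\mathrm i\,t_0\operatorname{sign}(\operatorname{Im}z)$ and a small constant $t_0>0$, assumption (A1) gives
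$$
\operatorname{Re}\big(\varsigma\,a_z(v,v)\big)\ge c\|v\|_z^2,\qquad|a_z(u,v)|\le C\|u\|_z\|v\|_z. \tag{4.1}
$$

### 4.1. Reduction to stationary problems

Continue (2.1) to all $n>N$ with $F^n=0$. Then $(1+c_a\Delta t)\|u_h^n\|_0\le\|u_h^{n-1}\|_0$ for $n>N$, so $\|u_h^n\|_0\le Ce^{-c(n-N)\Delta t}$. The transform $\widehat u(\theta)=\Delta t\sum_{n\ge1}e^{-\mathrm in\theta}u_h^n$ solves
$$
a_z(\widehat u,v)=g(v):=\widehat F(\theta)(v)+e^{-\mathrm i\theta}(u_0,v)_0\quad\forall v\in V_h,\qquad z=\frac{1-e^{-\mathrm i\theta}}{\Delta t}. \tag{4.2}
$$
Here $\widehat F$ is the same transform of $F^n$. We have $\operatorname{Re}z\ge0$ and $|g(v)|\le C\|v\|_1$.

**Lemma 4.1.** *For $0<\varepsilon\le\frac12$ there are a number $T'\ge T$ and a set of at most $C\varepsilon^{-3}$ angles $\theta$, both independent of $\alpha$, with the following property. If $\|w_\theta-\widehat u(\theta)\|_0\le\varepsilon^2$ for these angles, then*
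$$
\Delta t\sum_{n=1}^N\Big\|u_h^n-\frac1{T'}\sum_\theta e^{\mathrm in\theta}w_\theta\Big\|_0^2\le C\varepsilon^2 .
$$

*Proof.* Let $T'=N'\Delta t$ and $\theta_p=2\pi p/N'$ for $-N'/2<p\le N'/2$. For $1\le n\le N\le N'$,
$$
\frac1{T'}\sum_pe^{\mathrm in\theta_p}\widehat u(\theta_p)=\sum_{q\ge0}u_h^{n+qN'} .
$$
Take for $T'$ a multiple of $T$ of size $C\log(1/\varepsilon)$. The terms with $q\ge1$ then contribute at most $C\varepsilon$.

By (4.1), $\|\widehat u\|_0\le C(|z|^{-1/2}\|\widehat F\|_{H^{-1}}+|z|^{-1})$, and $|z|\ge4|p|/T'$ at $\theta_p$. By Parseval's identity and (A1), dropping all $|p|>T'\varepsilon^{-2}$ causes a squared error of at most
$$
\frac C{T'}\sum_{|p|>T'\varepsilon^{-2}}\Big(\varepsilon^2\|\widehat F(\theta_p)\|_{H^{-1}}^2+\frac{T'^2}{p^2}\Big)\le C\varepsilon^2 .
$$
Replacing the remaining $\widehat u(\theta_p)$ by $w_{\theta_p}$ causes a squared error of at most $(2T'\varepsilon^{-2}+1)\varepsilon^4/T'\le C\varepsilon^2$. ∎

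### 4.2. A multilevel frame

Fix $\theta$, and hence $z$. For $s<J$ let $V_s\subset H_0^1(\Omega)$ be the piecewise linear space on $\mathcal T_s$, and let $V_J=V_h$. Put
$$s_0=\min\{J,\lfloor\log_4(1+|z|)\rfloor\}.$$
The frame $\{\phi_\lambda\}$ is the disjoint union of the nodal bases of $V_{s_0},\dots,V_J$, scaled so that $\|\phi_\lambda\|_z=1$. An index $\lambda$ has a level $s_\lambda$ and a node $x_\lambda$. Elements and supports of level $s$ have diameter at most $C_02^{-s}$.

Define
$$
R\mathbf v=\sum_\lambda\mathbf v_\lambda\phi_\lambda,\qquad\mathbf A_{\lambda\mu}=a_z(\phi_\mu,\phi_\lambda),\qquad\mathbf g_\lambda=g(\phi_\lambda).
$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. For a matrix $\mathbf X$, let $\mathbf X_+$ retain the entries with $s_\mu\ge s_\lambda$, and put $\mathbf X_-=\mathbf X-\mathbf X_+$.

Let $\mathbf v_s$ be the part of $\mathbf v$ on level $s$, and $v_s=R\mathbf v_s$. Scaling and the $L^2$-stability of nodal bases give
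$$
\|v_s\|_z+\big(2^s+2^{s-s_0}(1+|z|)^{1/2}\big)\|v_s\|_0\le C|\mathbf v_s|,\qquad|\mathbf v_s|^2\le C(4^s+|z|)\|v_s\|_0^2 . \tag{4.3}
$$

We use two classical results.

- The $L^2$-projections $Q_s$ onto the piecewise linear spaces satisfy $\|v-Q_sv\|_0\le C2^{-s}\|v\|_1$ and $\sum_{s\ge1}4^s\|(Q_s-Q_{s-1})v\|_0^2\le C\|v\|_1^2$ for $v\in H_0^1(\Omega)$ [5, 19].
- Martingale differences $e_q$ satisfy Davis's inequality $\|\sum_qe_q\|_{L^1}\le C\|(\sum_q|e_q|^2)^{1/2}\|_{L^1}$ [11].

Together with Doob's $L^2$ maximal inequality, the second result gives the paraproduct estimate for two difference sequences of the same filtration:
$$
\Big\|\sum_{p<q}d_p\otimes e_q\Big\|_{L^1}\le C\Big\|\max_q\Big|\sum_{p<q}d_p\Big|\Big\|_0\Big(\sum_q\|e_q\|_0^2\Big)^{1/2}\le C\Big(\sum_p\|d_p\|_0^2\sum_q\|e_q\|_0^2\Big)^{1/2}. \tag{4.4}
$$

**Lemma 4.2.** *We have $\|R\mathbf v\|_z\le C|\mathbf v|$ for all $\mathbf v$, and $|\mathbf v|\le C\|R\mathbf v\|_z$ for $\mathbf v\perp\ker R$. Moreover, $\|\mathbf A_+\|+\|\mathbf A_-\|\le C$.*

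*Proof.* Split $v\in V_h$ as $Q_{s_0}v+\sum_{s_0<s\le J}(Q_s-Q_{s-1})v$, with $Q_J$ replaced by the identity. We have $4^{s_0}\le1+|z|$, and $|z|\le4^s$ for $s_0<s\le J$. By (4.3), this splitting has coefficient norm at most $C\|v\|_z$. This proves the lower frame bound.

Let $\mathbb E_p$ denote averaging over the elements of $\mathcal T_p$, and put $\Delta_p=\mathbb E_p-\mathbb E_{p-1}$ with $\mathbb E_{-1}=0$. For $E\in\mathcal T_p$ and $p\le s<J$, the divergence theorem and an inverse trace inequality give
$$
|E|^{-1}\Big|\int_E\nabla v_s\Big|^2\le C2^p\|v_s\|_{L^2(\partial E)}^2\le C2^{p+s}\|v_s\|^2_{L^2(E)} .
$$
Since $\nabla v_s$ is piecewise constant on $\mathcal T_s$, it follows that
$$
\nabla v_s=\sum_{i=0}^s\Delta_{s-i}\nabla v_s,\qquad\|\Delta_{s-i}\nabla v_s\|_0\le C2^{-i/2}|\mathbf v_s|. \tag{4.5}
$$
For fixed $i$ the terms with different $s$ are orthogonal. Summing over $i$ gives $\|\sum_{s<J}\nabla v_s\|_0\le C|\mathbf v|$. The $L^2$ terms and level $J$ are covered by (4.3). This proves the upper frame bound, and hence $\|\mathbf A\|\le C$.

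It remains to bound $\sum_{t\le s}a_z(w_s,v_t)$ for $|\mathbf v|,|\mathbf w|\le1$. The terms with $s=J$ add up to $a_z(w_J,R\mathbf v)$, which is bounded. Now let $s<J$. In the zero-order terms sum first over $t$, and in the advection term sum first over $s$. The upper frame bound and (4.3) bound both results by $C\sum_{s\ge s_0}2^{s_0-s}$.

For the diffusion term it suffices to bound $\sum_{t\le s}\nabla\bar v_t\otimes\nabla w_s$ in $L^1$. Insert (4.5) and fix the two shifts $i,i'$. We obtain
$$
\sum_{p+i\le q+i'}d_p\otimes e_q,\qquad d_p=\Delta_p\nabla\bar v_{p+i},\quad e_q=\Delta_q\nabla w_{q+i'} .
$$
This differs from the sum in (4.4) by at most $|i-i'|+1$ diagonals, each of which is bounded by the Cauchy–Schwarz inequality. Its $L^1$ norm is therefore at most $C(1+|i-i'|)2^{-(i+i')/2}$, which is summable in $i,i'$. ∎

### 4.3. The Richardson series

Put $\mathbf B=\mathbf I-\omega\mathbf A$ with $\omega=t_1\varsigma$ and a small constant $t_1>0$. The space $(\ker R)^\perp$ contains $\mathbf g$ and the range of $\mathbf A$. By (4.1) and Lemma 4.2, $\mathbf B$ contracts this space by a constant factor $\varrho<1$. Hence
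$$
\widehat u=\omega R\sum_{k\ge0}\mathbf B^k\mathbf g,\qquad|\mathbf B^k\mathbf g|\le C\varrho^k,\qquad\|\mathbf B_\pm\|\le C. \tag{4.6}
$$
Write $\mathbf I_{\lambda\lambda}=\|\phi_\lambda\|_z^2$ and split all integrals over the cells. By (A2),
$$
\mathbf B=\sum_{j=1}^D\mathbf B^j(\alpha_j),\qquad\mathbf g=\sum_{j=1}^D\mathbf g^j(\alpha_j). \tag{4.7}
$$
An entry of $\mathbf B^j$ or $\mathbf g^j$ vanishes unless the supports of all its indices meet $\Omega_j$. We write $\lambda\sim\mu$ if the supports of $\phi_\lambda$ and $\phi_\mu$ intersect. Otherwise $\mathbf B^j_{\lambda\mu}=0$.

## 5. Rank estimate

A *walk* of length $k$ is a sequence $\lambda_0\sim\lambda_1\sim\dots\sim\lambda_k$. For a set $\mathcal E$ of such walks, define the matrix
$$
\mathbf W(\mathcal E)_{\lambda\mu}=\sum_{\substack{(\lambda_0,\dots,\lambda_k)\in\mathcal E\\ \lambda_0=\lambda,\ \lambda_k=\mu}}\ \prod_{i=1}^k\mathbf B_{\lambda_{i-1}\lambda_i}.
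$$
The set of all walks gives $\mathbf B^k$. We seek a set, independent of $\alpha$, that gives almost the same matrix and has small TT ranks.

### 5.1. Gauges

We measure depth near an interface by functions of the following kind. A *gauge* with constant $\gamma$ is a measurable function $\psi:\{0,\dots,J\}\times\mathbb R^d\to\mathbb N_0$ such that, with $\psi(-1,\cdot)=0$:

- (G1) $0\le\psi(s,x)-\psi(s-1,x)\le\gamma$.
- (G2) $|\psi(s,x)-\psi(s,y)|\le\gamma$ whenever $|x-y|\le2^{-s}$.
- (G3) $|\{x\in B:\psi(J,x)-\psi(s,x)\ge n\}|\le\gamma e^{-n/\gamma}|B|$ for every ball $B$ of radius $2^{-s}$ and every $n\ge1$.

The sum of two gauges is a gauge with a larger constant. We write $\psi(\lambda)=\psi(s_\lambda,x_\lambda)$.

Let $L=\lceil\log_2(1/H)\rceil$. Let $\mathcal I$ be the binary tree of those half-open dyadic intervals $I\subset[0,1)$ that have level $s_I\le L$ and contain some $\xi_j$. A *subtree* is a nonempty subset of $\mathcal I$ closed under taking ancestors. Let $I^*$ be the half-open interval with the same center as $I$ and twice its length. Define
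$$
\psi_I(s,x)=\mathbf 1[s\ge s_I,\ x_1\in I^*],\qquad\psi_\Sigma(s,x)=\#\{t\in\mathbb N:L<t\le s,\ \operatorname{dist}(x,\Sigma)\le2^{-t}\}.
$$

**Lemma 5.1.** *The function $\psi_\Sigma$ is a gauge. If $U$ is a subtree and the weights $w_I\in\{0,1,2\}$ vanish at all nodes with two children in $U$, then $\sum_{I\in U}w_I\psi_I$ is a gauge. The constants depend only on $d$ and $C_\Sigma$.*

*Proof.* For $\psi_\Sigma$, (G1) is clear. If $|x-y|\le2^{-s}$ and $\operatorname{dist}(x,\Sigma)\le2^{-t}$ with $t\le s$, then $\operatorname{dist}(y,\Sigma)\le2^{1-t}$. This gives (G2). A point of the set in (G3) lies within $2^{-s'-n}$ of $\Sigma$, where $s'=\max\{s,L\}$. Cover $B$ by balls of radius $2^{-s'}\le H$ and apply (A3).

For the second function, (G1) holds because a point lies in at most two intervals $I^*$ of each level. The endpoints of $I^*$ are odd multiples of $2^{-s_I-1}$. Thus a point is an endpoint of at most two intervals $I^*$, over all levels together. An interval of length $2^{-s}$ contains at most three multiples of $2^{-s-1}$, and (G2) follows.

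For (G3), let $U^\circ$ be the set of nodes with at most one child in $U$. Each $I\in U^\circ$ has a half that is not in $U$. These halves are pairwise disjoint, because $U$ is closed under taking ancestors. Therefore, for every interval $G$,
$$
\sum\{|I^*|:I\in U^\circ,\ |I|\le|G|,\ I^*\cap G\ne\emptyset\}\le20|G| .
$$
Let $Z(x_1)$ count the $I\in U^\circ$ with $|I|\le|G|$ and $x_1\in I^*$. Order any $n$ such intervals by decreasing length and apply the last inequality $n$ times. This gives $\int_G\binom Zn\le20^n|G|$, and so $\int_G(1+\frac1{40})^Z\le2|G|$. Take for $G$ the projection of $B$ and apply Markov's inequality. ∎

From now on, a gauge is one of these functions or a sum of two of them. By (G2) there is $C_1$ such that $\psi(s,\cdot)$ oscillates by at most $C_1$ on sets of diameter $2C_02^{-s}$. Together with (G1), this gives
$$
\psi(\mu)\ge\psi(\lambda)-C_1\qquad\text{if }\lambda\sim\mu\text{ and }s_\mu\ge s_\lambda. \tag{5.1}
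$$

### 5.2. Sums over walks with prescribed counts

For any function $\varphi$ on the indices, put
$$
\partial\varphi(\lambda,\mu)=\begin{cases}\varphi(\mu)-\varphi(\lambda),&s_\mu\ge s_\lambda,\\ \varphi(\lambda)-\varphi(\mu),&s_\mu<s_\lambda,\end{cases}\qquad\nu(\varphi)=\sum_{i=1}^k\partial\varphi(\lambda_{i-1},\lambda_i).
$$
We call $\nu(\varphi)$ the *count* of $\varphi$ along the walk. For a gauge, every term of the count is at least $-C_1$. The essential feature of the next lemma is that its bound does not depend on the number of constraints.

**Lemma 5.2.** *There is a constant $\eta>0$ with the following property. Let $\psi$ be a gauge and let $\varphi_1,\dots,\varphi_q$ be integer-valued functions on the indices. If $\mathcal E$ is the set of walks of length $k$ with $\nu(\psi)=n$ and $\nu(\varphi_l)=n_l$ for $l=1,\dots,q$, then*
$$
\|\mathbf W(\mathcal E)\|\le C^ke^{-\eta n}.
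$$

*Proof.* Let $\mathbf P_p$ be the coordinate projection onto $\{\lambda:\psi(\lambda)=p\}$. We first show that, for $i>2C_1$,
$$
\|\mathbf P_p\mathbf B\mathbf P_{p+i}\|+\|\mathbf P_{p+i}\mathbf B\mathbf P_p\|\le Ce^{-ci}. \tag{5.2}
$$
Let $v=R\mathbf P_p\mathbf v$ and $w=R\mathbf P_{p+i}\mathbf w$. Call an element $E\in\mathcal T_s$, $s\le J$, *high* if $\psi(s,\cdot)>p+C_1$ on $E$. By (G1), any $\phi_\lambda$ with $s_\lambda\ge s$ whose support meets such an $E$ has $\psi(\lambda)>p$. Hence $v$ is affine on $E$.

The maximal high elements have disjoint interiors. On each of them $\psi(s,\cdot)\le p+C$, because either $s=0$ or the parent is not high. The support $S$ of $w$ is covered by high elements, and $\psi(J,\cdot)\ge p+i-C_1$ on $S$. By (G3), $|E\cap S|\le Ce^{-ci}|E|$ for each maximal high element $E$.

Since $v$ is affine on these elements, the norm $\|v\|_z$ computed over $S$ is at most $Ce^{-ci}\|v\|_z$. The form $a_z$ is local, so (5.2) follows from Lemma 4.2.

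Next let $\varphi=\eta\psi+\mathrm i\vartheta$, where $\vartheta$ is any real function on the indices. Regard $e^{\varphi}$ as a diagonal matrix. The matrix with entries $\mathbf B_{\lambda\mu}e^{\partial\varphi(\lambda,\mu)}$ is
$$
\mathbf B_\varphi=e^{-\varphi}\mathbf B_+e^{\varphi}+e^{\varphi}\mathbf B_-e^{-\varphi}.
$$
The unitary factors $e^{\pm\mathrm i\vartheta}$ do not change the norm of either summand. For $\vartheta=0$ the summands are
$$
\sum_ie^{\eta i}\sum_p\mathbf P_p\mathbf B_+\mathbf P_{p+i}\qquad\text{and}\qquad\sum_ie^{\eta i}\sum_p\mathbf P_{p+i}\mathbf B_-\mathbf P_p .
$$
The norm of an inner sum is the largest norm of its terms. By (5.1), these terms vanish for $i<-C_1$ and coincide with the blocks in (5.2) for $i>2C_1$. For the remaining $i$ they are bounded by (4.6). For a small enough constant $\eta$ we obtain $\|\mathbf B_\varphi\|\le C$, uniformly in $\vartheta$.

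Finally, $\mathbf B_\varphi^k$ is the sum over all walks with the additional weight $e^{\nu(\varphi)}$. Take $\vartheta=\tau_0\psi+\sum_l\tau_l\varphi_l$ with $\tau\in[0,2\pi]^{q+1}$. Then $e^{\eta n}\mathbf W(\mathcal E)$ is a Fourier coefficient of $\tau\mapsto\mathbf B_\varphi^k$, so its norm is at most $C^k$. ∎

We abbreviate $\nu_I=\nu(\psi_I)$ and $\nu_\Sigma=\nu(\psi_\Sigma)$. A *partial count* is the corresponding sum over a subset of the steps.

**Lemma 5.3.** *For any $U\subset\mathcal I$, the vectors $(\nu_I)_{I\in U}$ of all walks of length $k$, and the corresponding vectors of partial counts, lie in an explicit set of at most $4^{4|U|+k}$ elements.*

*Proof.* Suppose the vector $(\psi_I(\lambda))_{I\in U}$ is nonzero, and let $I$ have the largest level among its nonzero entries. The vector is determined by $I$ and by the quarter of $I^*$ that contains the first coordinate of $x_\lambda$. Hence there are at most $4|U|$ such vectors. A vector of counts is a difference of two sums of at most $k$ of them. This leaves at most $\binom{4|U|+k}{k}^2$ possibilities. ∎

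### 5.3. Simultaneous truncation

Fix a constant $\beta$ with $4^5e^{-\eta\beta}\le\frac12$. Let $\hat I$ denote the parent of $I$, with $\nu_{\hat I}=0$ if $I$ is the root. For $I\in\mathcal I$ put
$$
Y_I=\sum_{I'\supseteq I}\big(2\nu_{I'}-\nu_{\hat I'}-\beta\big)=\nu_I+\sum_{I'\supseteq I}\nu_{I'}-\beta(s_I+1). \tag{5.3}
$$
The combination $2\nu_{I}-\nu_{\hat I}$ makes the branching nodes cancel in a sum over a subtree. The drift $\beta$ pays for the number of subtrees.

Given a threshold $\Theta\ge1$, call a walk *admissible* if
$$
\nu_\Sigma\le\Theta\qquad\text{and}\qquad Y_I\le\Theta\quad\text{for all }I\in\mathcal I. \tag{5.4}
$$
Let $\mathbf W_k$ be the matrix $\mathbf W(\mathcal E)$ for the set of admissible walks of length $k$.

**Lemma 5.4.** *For all $\alpha\in\mathcal A$ we have $\|\mathbf B^k-\mathbf W_k\|\le C^{k+1}e^{-\eta\Theta/2}$.*

*Proof.* Call $I$ *critical* for a walk if $Y_I>\Theta$ and $Y_{I'}\le\Theta$ for all strict ancestors $I'$. The second condition in (5.4) says that no node is critical. Expand the product $\prod_I(1-\mathbf 1[I\text{ critical}])$. Only antichains contribute, and the nonempty antichains are exactly the leaf sets of subtrees.

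For a subtree $U$, let $\mathcal E_U$ be the set of walks for which $\nu_\Sigma\le\Theta$ and all leaves of $U$ are critical. Then
$$
\mathbf B^k-\mathbf W_k=\mathbf W(\{\nu_\Sigma>\Theta\})-\sum_U(-1)^{\#\text{leaves}(U)}\,\mathbf W(\mathcal E_U). \tag{5.5}
$$
By Lemma 5.2, the first term has norm at most $C^{k+1}e^{-\eta\Theta}$.

Let $\operatorname{ch}(I)$ be the number of children of $I$ in $U$. By Lemma 5.1,
$$\psi_U=\sum_{I\in U}(2-\operatorname{ch}(I))\psi_I$$
is a gauge, and
$$
\nu(\psi_U)-\beta|U|=\sum_{I\in U}\big(2\nu_I-\nu_{\hat I}-\beta\big).
$$
Partition $U$ into downward paths, each ending at a leaf. The sum along a path is the value of $Y$ at its leaf minus the value at the parent of its first node, if there is one. On $\mathcal E_U$ we have $Y>\Theta$ at the leaves and $Y\le\Theta$ at all other nodes of $U$. So the path from the root contributes more than $\Theta$, and every other path contributes a positive amount. Thus
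$$
\nu(\psi_U)>\Theta+\beta|U|\qquad\text{on }\mathcal E_U .
$$

Membership in $\mathcal E_U$ is determined by $(\nu_I)_{I\in U}$ and by $\nu_\Sigma\in[-C_1k,\Theta]$. Split $\mathcal E_U$ according to these values, apply Lemma 5.2 to each part, and count the parts by Lemma 5.3. This yields
$$
\|\mathbf W(\mathcal E_U)\|\le(\Theta+C_1k+1)\,4^{4|U|+k}\,C^ke^{-\eta(\Theta+\beta|U|)} .
$$
A binary tree has at most $4^n$ subtrees with $n$ nodes. By the choice of $\beta$, the sum over $U$ in (5.5) has norm at most $(\Theta+C_1k+1)(4C)^ke^{-\eta\Theta}$. ∎

### 5.4. A tensor train for the admissible walks

Fix $k$ and $\lambda_0$. By (4.7),
$$
(\mathbf W_k\mathbf g)_{\lambda_0}=\sum\ \mathbf B^{j_1}_{\lambda_0\lambda_1}(\alpha_{j_1})\cdots\mathbf B^{j_k}_{\lambda_{k-1}\lambda_k}(\alpha_{j_k})\;\mathbf g^{j_{k+1}}_{\lambda_k}(\alpha_{j_{k+1}}). \tag{5.6}
$$
The sum runs over the admissible labelled walks from $\lambda_0$. A *labelled walk* is a walk with labels $j_1,\dots,j_{k+1}$ such that the supports of the indices in the $i$th factor meet $\Omega_{j_i}$.

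At cut $j$, let $P=\{i:j_i\le j\}$. For $1\le i\le k$, call $\lambda_i$ *open* if exactly one of $i$ and $i+1$ lies in $P$. The *trace* of the labelled walk consists of $P$ and the sequence of open indices. For $1\le j<D$ define the gauge
$$
\psi^j=\psi_\Sigma+\sum_{I\ni\xi_j}\psi_I .
$$

**Lemma 5.5.** *Let $Q\ge0$. The traces at cut $j$ of all labelled walks from $\lambda_0$ with $\nu(\psi^j)\le Q$ lie in an explicit set of at most $C^{Q+k+1}$ elements.*

*Proof.* Put $p_i=\psi^j(\lambda_i)$, so that $p_i\le s_{\lambda_i}+1$. By (5.1),
$$\sum_i|p_i-p_{i-1}|\le Q+2C_1k .$$
There are therefore at most $C^{Q+k}$ sequences $(p_i)$.

Let $X_i$ be the dyadic cube of side $2^{-p_i}$ that contains $x_{\lambda_i}$. Since $\lambda_{i-1}\sim\lambda_i$, we have $|x_{\lambda_i}-x_{\lambda_{i-1}}|\le C2^{-\min(p_i,p_{i-1})}$. Given $X_{i-1}$, this leaves at most $C2^{d|p_i-p_{i-1}|}$ choices for $X_i$. Hence there are at most $C^{Q+k}$ sequences $(p_i,X_i)$.

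Suppose that $\lambda_i$ is open and has level $s$. Its support meets a cell numbered at most $j$ and a cell numbered above $j$. By (A3) and (A4),
$$
\operatorname{dist}(x_{\lambda_i},\Sigma)\le C_02^{-s},\qquad|(x_{\lambda_i})_1-\xi_j|\le H+C_02^{-s}.
$$
The first inequality gives $\psi_\Sigma(\lambda_i)\ge\max\{s-L,0\}-C$. The second gives $\psi_I(\lambda_i)=1$ for every $I\ni\xi_j$ of level at most $\min\{s,L\}-C$. Thus $p_i-1\le s\le p_i+C$, and $(p_i,X_i)$ determines $\lambda_i$ up to a bounded number of choices. Finally, there are $2^{k+1}$ sets $P$. ∎

**Lemma 5.6.** *The function (5.6) equals a product $G_1(\alpha_1)\cdots G_D(\alpha_D)$ with ranks at most $r=C^{\Theta+L+k}$. Each matrix $G_j(\alpha_j)$ can be computed from $\mathbf B^j(\alpha_j)$ and $\mathbf g^j(\alpha_j)$ in a number of operations polynomial in $r$ and $M$.*

*Proof.* The cores must match the open indices and also verify (5.4). Call $\Sigma$ and the intervals $I\in\mathcal I$ *counters*. The counters *active* at cell $j$ are
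$$
\mathcal N_j=\{\Sigma\}\cup\{I\in\mathcal I:\operatorname{dist}(\xi_j,I)\le(C_0+3)|I|\},\qquad\mathcal N_0=\mathcal N_{D+1}=\emptyset .
$$
These sets have four properties.

- We have $|\mathcal N_j|\le C(L+1)$.
- The ancestors of an active interval are active.
- By (A4), each counter is active for a nonempty range of consecutive $j$.
- A step with label $j$ contributes nothing to counters outside $\mathcal N_j$.

To see the last property, suppose that $\psi_I(\lambda)=1$ and that the support of $\phi_\lambda$ meets $\Omega_j$. Then $\operatorname{dist}(\xi_j,I)\le H+C_0|I|+|I|/2$, and $H\le2|I|$.

*States.* The state of a labelled walk at cut $j$ consists of its trace and two numbers for each counter in $\mathcal N_j\cap\mathcal N_{j+1}$. These are the *left* partial count, over the steps with labels at most $j$, and the *right* partial count, over the other steps. There is only one state at each of the cuts $0$ and $D$.

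For an admissible walk, (5.3), (5.4) and $|\nu_I|\le k$ give
$$\nu(\psi^j)\le2\Theta+\beta(L+1)+k .$$
The two partial counts of $\Sigma$ lie in $[-C_1k,\Theta+C_1k]$. By Lemmas 5.3 and 5.5, the states of admissible labelled walks lie in an explicit set $\mathcal S_j$ of at most $C^{\Theta+L+k}$ elements.

*Cores.* Let $S\in\mathcal S_{j-1}$ and $S'\in\mathcal S_j$ have position sets $P$ and $P'$. Put $G_j(\alpha_j)_{SS'}=0$ unless $P\subset P'$ and all indices recorded in both states agree. Otherwise, give the label $j$ to the factors at the positions $P'\setminus P$. Define $G_j(\alpha_j)_{SS'}$ as the sum of the products of these factors over all choices of their indices that satisfy the following conditions. An empty product equals one.

1. The indices agree with $\lambda_0$ and with those recorded in $S$ and $S'$.
2. For each counter in $\mathcal N_j$, let $n$ be the contribution of the new steps. Let $n^-$ be the left count in $S$ and $n^+$ the right count in $S'$, each taken as zero if not recorded. Then the right count in $S$ is $n+n^+$ and the left count in $S'$ is $n^-+n$, whenever these are recorded.
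3. The totals $n^-+n+n^+$ satisfy the inequalities (5.4) that belong to the counters in $\mathcal N_j$.

Condition 3 is meaningful because the ancestors of active intervals are active.

*Verification.* Expand $G_1\cdots G_D$ and consider a nonzero term. Its increasing position sets determine the labels. An index $\lambda_i$, $i\ge1$, is chosen in a single core if $j_i=j_{i+1}$. Otherwise it is chosen in two cores and recorded at every cut between them, so the two choices agree. The term therefore defines a labelled walk.

By induction from the left and from the right, condition 2 forces the recorded partial counts to be the true ones. Condition 3 then says that the walk is admissible. Conversely, each admissible labelled walk determines its states and occurs exactly once. This proves the representation.

To compute an entry, pass through the new factors in increasing order. For each current index and each vector of accumulated counts, store the sum of the products formed so far. By Lemma 5.3 there are at most $C^{L+k+1}(2kJ+1)$ such vectors, and the frame has at most $CM$ indices. The cost is therefore polynomial in $r$ and $M$. ∎

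### 5.5. Rank estimate

We can now prove the main result.

**Theorem 5.7.** *Consider the FOM (2.1) under assumptions (A1)–(A4), with arbitrary finite sampling sets $\widehat{\mathcal A}_j$. For every $0<\varepsilon\le\frac12$ there is a tensor train $\widetilde{\boldsymbol\Phi}$ such that*
$$
|||\boldsymbol\Phi-\widetilde{\boldsymbol\Phi}|||_0\le\varepsilon\qquad\text{and all TT ranks are at most }\ C\,(D/\varepsilon)^\kappa .
$$
*The constants $C$ and $\kappa$ are independent of $D$, $\varepsilon$, $h$, $\Delta t$ and the sampling sets. Given the stiffness matrices and load vectors of each cell $\Omega_j$ for each $\alpha_j\in\widehat{\mathcal A}_j$, the cores can be computed deterministically in a number of arithmetic operations polynomial in $D$, $1/\varepsilon$, $M$, $N$ and $\max_jK_j$.*

*Proof.* For each angle $\theta$ from Lemma 4.1 put
$$
w_\theta=\omega\sum_{k\le k_0}\ \sum_{\lambda:\,s_\lambda\le s_1}(\mathbf W_k\mathbf g)_\lambda\,\phi_\lambda .
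$$
By (4.3), (4.6) and Lemmas 4.2 and 5.4, for all $\alpha$,
$$
\|\widehat u(\theta)-w_\theta\|_0\le C\big(2^{-s_1}+\varrho^{k_0}\big)+C^{k_0+1}e^{-\eta\Theta/2}.
$$
Choose first $s_1$ and $k_0$, and then $\Theta$, all of size $C\log(1/\varepsilon)$, so that the right-hand side is at most $\varepsilon^2$. Let $\widetilde{\boldsymbol\Phi}$ represent the real part of $T'^{-1}\sum_\theta e^{\mathrm in\theta}w_\theta$. By Lemma 4.1 its error is at most $C\varepsilon$, and we rescale $\varepsilon$.

Each triple $(\theta,k,\lambda)$ contributes the product of a spatial vector, a temporal vector and a train from Lemma 5.6. There are at most $C\varepsilon^{-3}(k_0+1)2^{ds_1}\le C\varepsilon^{-C}$ triples. Each train has ranks at most $C^{\Theta+L+k_0}$. Since $|\Omega|\le CDH^d$, we have $2^L\le2/H\le CD^{1/d}$, and the rank bound follows.

The matrices in (4.7) are obtained from the cell matrices by prolongation between the nested spaces. The operation count then follows from Lemma 5.6. ∎

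If only one cut is considered, the dependence on $D$ disappears.

**Theorem 5.8.** *Under the assumptions of Theorem 5.7, for each $1\le j<D$ there is a tensor $\boldsymbol\Phi^{(j)}$ with $|||\boldsymbol\Phi-\boldsymbol\Phi^{(j)}|||_0\le\varepsilon$ whose unfolding at cut $j$ has rank at most $C\varepsilon^{-\kappa}$.*

*Proof.* Replace (5.4) by the single condition $\nu(\psi^j)\le\Theta$. By Lemma 5.2, the bound of Lemma 5.4 still holds. Group the terms of (5.6) by their trace at cut $j$ and by the left and right partial counts of $\psi^j$. The sum over a group is a function of $\alpha_1,\dots,\alpha_j$ times a function of $\alpha_{j+1},\dots,\alpha_D$. By Lemma 5.5 there are at most $C^{\Theta+k}$ groups. Conclude as in the proof of Theorem 5.7. ∎

**Remark 2 (Limitations).** The exponent $\kappa$ produced by the proof is large and grows with $C_a/c_a$. The construction establishes polynomial complexity and is not proposed as a practical algorithm. It uses the cell matrices, and we make no claim about recovering the train from snapshots alone.

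## 6. Error estimate

Say that $\widehat{\mathcal A}$ has *resolution* $\delta$ if, for every $\alpha\in\mathcal A$, the data at $\alpha$ and at the chosen sample $\widehat\alpha$ differ by at most $\delta$. The coefficients are compared in $L^\infty(\Omega)$, and $(u_0,f,\mathbf f)$ in the norm appearing in (A1). As in [17], put
$$
\Lambda_{\ell+1}=\sup_{\alpha\in\mathcal A}\ \inf_{W\subset V_h,\ \dim W\le\ell}\ \frac1N\sum_{n=1}^N\|u_h^n(\alpha)-P_Wu_h^n(\alpha)\|_0^2,
$$
where $P_W$ is the $L^2$-projection onto $W$. Let $C_{\rm inv}\le Ch^{-1}$ be the best constant, uniform in $\alpha$, in the inequality $\|v\|_1\le C_{\rm inv}\|v\|_0$ on the span of the $u_h^n(\alpha)$ and the $\widetilde u^n$.

**Theorem 6.1.** *Assume (A1)–(A4), let $\widehat{\mathcal A}$ have resolution $\delta$, and build the LRTD–ROM from the train of Theorem 5.7. Then*
$$
\sup_{\alpha\in\mathcal A}\Delta t\sum_{n=1}^N\|u_h^n-u_\ell^n\|_1^2\le C\,C_{\rm inv}^2\big(\varepsilon^2+\delta^2+\Lambda_{\ell+1}\big),
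$$
*with $C$ independent of $D$, $h$, $\Delta t$, $\varepsilon$, $\delta$ and $\ell$.*

*Proof.* Write $\|v\|_*^2=\Delta t\sum_n\|v^n\|_0^2$, and let $P_\ell$ be the $L^2$-projection onto $V^\ell(\alpha)$. By (2.2), the difference $u_h(\alpha)-u_h(\widehat\alpha)$ solves (2.1) with data of size at most $C\delta$. Hence $\|u_h(\alpha)-\widetilde u\|_*\le\varepsilon+C\delta$. The optimality of POD for $\widetilde u$ gives
$$
\|u_h-P_\ell u_h\|_*\le2(\varepsilon+C\delta)+(T\Lambda_{\ell+1})^{1/2}.
$$
The rest is the energy argument of [17, Section 6]. Test the difference of the FOM and ROM equations with $e^n=P_\ell u_h^n-u_\ell^n$. Since $e^0=0$ and $u_h^n-P_\ell u_h^n$ is $L^2$-orthogonal to $V^\ell(\alpha)$, we get
$$\sum_n\|e^n\|_1^2\le C\sum_n\|u_h^n-P_\ell u_h^n\|_1^2 .$$
The triangle inequality and the inverse inequality finish the proof. ∎

Suppose that $\mathcal A_j=[-1,1]$ and that the data on $\Omega_j$ are uniformly Lipschitz in $\alpha_j$ with values in $L^\infty$. Then $K_j=O(1/\delta)$ samples give resolution $\delta$. The train used in Theorem 6.1 is thus computed at a cost polynomial in $D$, $1/\varepsilon$, $1/\delta$, $M$ and $N$, whereas filling the snapshot tensor takes $\prod_jK_j$ full order solves.

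Coefficients that are not given by local parameters can be treated by taking their cell values as new parameters.

**Corollary 6.2.** *Let $\mathsf b=0$ and $\mathsf c=0$, and fix $u_0,f,\mathbf f$ as in (A1). Fix $\Gamma\ge1$ and $\sigma\in(0,1]$. Consider all scalar coefficients with $\mathsf a\ge1/\Gamma$ and $\|\mathsf a\|_{C^{0,\sigma}(\overline\Omega)}\le\Gamma$. For $0<\varepsilon\le\frac12$ there is a single tensor train which, evaluated at rounded point values of $\mathsf a$, approximates the FOM solution to accuracy $\varepsilon$ in $\|\cdot\|_*$ for every such $\mathsf a$. Its ranks and the total size of its parameter cores are at most $C\varepsilon^{-\kappa}$, where $C$ and $\kappa$ now also depend on $\Gamma$ and $\sigma$.*

*Proof.* Take as cells the nonempty intersections of $\Omega$ with the cubes of a grid of width $c\,\varepsilon^{1/\sigma}$, numbered lexicographically. On each cell replace $\mathsf a$ by one of its values, rounded to a grid of width $c\,\varepsilon$ in $[1/\Gamma,\Gamma]$. By (2.2), this changes the solution by at most $\varepsilon/2$ if $c$ is small. Apply Theorem 5.7 with accuracy $\varepsilon/2$ and $D\le C\varepsilon^{-d/\sigma}$. ∎

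## 7. An example

In view of Theorem 5.8, one might hope to remove $D$ from Theorem 5.7. This is impossible.

Divide $\Omega=(0,1)^2$ into $D=n^2$ equal squares, with $n$ even, numbered column by column. Let $B_j$ be the disc of radius $1/(20n)$ at the center of $\Omega_j$. All parameters take the values $\pm1$. We write $y_j$ for those in odd columns and $\zeta_j$ for those in even columns. Take $T=N=1$, let $u_0$, $f$, $\mathsf b$ and $\mathsf c$ vanish, and set
$$
\mathbf f=\sum_jy_j\mathbf 1_{B_j}\,e_1,\qquad\mathsf a=\mathrm I+\tau\zeta(x)\,e_1e_1^T,\qquad\zeta(x)=\sum_j\zeta_j\mathbf 1_{B_j}(x).
$$
For $0<\tau\le\frac12$, assumptions (A1)–(A4) hold with constants independent of $n$ and $\tau$.

**Theorem 7.1.** *There are fixed $\tau,\varepsilon_0,c>0$ with the following property. If $n$ is large and $h$ is small enough, depending on $n$, then every tensor train with $|||\boldsymbol\Phi-\widetilde{\boldsymbol\Phi}|||_0\le\varepsilon_0$ has a TT rank of at least $cD^{1/4}$.*

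*Proof.* We first extract a bilinear form from the solution. Let $u$ solve (2.1) with $H_0^1(\Omega)$ in place of $V_h$, and let $u^{(0)}$ be this solution for $\tau=0$. Put $w=\sin(\pi x_1)\sin(\pi x_2)$. Testing with $w$ gives
$$
(1+2\pi^2)(u,w)_0=(\mathbf f,\nabla w)_0-\tau\,y^T\mathsf Z\zeta+O(\tau^2),\qquad y^T\mathsf Z\zeta:=\int_\Omega\zeta\,\partial_1u^{(0)}\partial_1w .
$$
The energy estimate gives $\|\mathsf Z\|\le Cn^{-2}$.

The Dirichlet Green function $G$ of $1-\Delta$ is the Bessel kernel $\frac1{2\pi}K_0(|x-x'|)$ plus a function that is smooth in $\Omega\times\Omega$. In polar coordinates $(\rho,\vartheta)$ for $x-x'$, locally in the interior,
$$\partial_{x_1}\partial_{x_1'}G=-\frac{\cos2\vartheta}{2\pi\rho^2}+O(|\log\rho|).$$
Hence, for large $n$, $|\mathsf Z_{jj'}|\ge cn^{-2}$ for horizontally adjacent cells in $(\frac18,\frac38)^2$. Let $\mathsf Z_q$ be the $n\times n$ block that couples the odd column $q$ to column $q+1$. For at least $n/10$ odd columns,
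$$
\sum_i|(\mathsf Z_q)_{ii}|\ge8c_1/n. \tag{7.1}
$$

Put $\varepsilon_0=\tau^2$, and take $h$ so small that $\|u-u_h^1\|_0\le\tau^2$ for all $2^D$ parameter values. Suppose that $\widetilde{\boldsymbol\Phi}$ has ranks at most $r$. The linear function $(\mathbf f,\nabla w)_0$ has TT ranks at most two. So some scalar train $\widetilde F$ with ranks at most $r+2$ satisfies $|\widetilde F-y^T\mathsf Z\zeta|\le C\tau$ everywhere.

For an odd column $q$, let $X_q$ be the space of functions on $\{\pm1\}^n$ spanned by $1$ and the entries of the product of the $n$ cores of that column. Then $\dim X_q\le(r+2)^2+1$. For $v\in\mathbb R^n$, let $p_q(v)$ be the distance in the maximum norm from the linear function $y\mapsto v\cdot y$ to $X_q$. This is a seminorm.

By the Hahn–Banach theorem, there are two probability measures on $\{\pm1\}^n$ that agree on $X_q$ and under which the means of $v\cdot y$ differ by $2p_q(v)$. Fix $\zeta$, and apply this in each odd column with $v$ equal to the corresponding part $(\mathsf Z\zeta)_q$ of $\mathsf Z\zeta$. Draw the odd columns independently, either all from the first measures or all from the second. The mean of $\widetilde F$ is the same in both cases. Therefore $\sum_qp_q((\mathsf Z\zeta)_q)\le C\tau$.

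Now average over $\zeta$, and in the $q$th term apply Jensen's inequality to the columns other than $q+1$. With $\zeta'$ uniform on $\{\pm1\}^n$, we obtain
$$
\sum_{q\text{ odd}}\mathbb E\,p_q(\mathsf Z_q\zeta')\le C\tau. \tag{7.2}
$$

Consider a column that satisfies (7.1). For any $v$, the function $\zeta'\mapsto|\mathsf Z_q\zeta'-v|_{\ell^1}$ is convex, has Lipschitz constant at most $Cn^{-3/2}$, and has mean at least $8c_1/n$. Talagrand's inequality [20] states that a convex 1-Lipschitz function of independent signs deviates from its mean by $t$ or more with probability at most $Ce^{-ct^2}$. Thus
$$
\mathbb P\big(|\mathsf Z_q\zeta'-v|_{\ell^1}\le4c_1/n\big)\le Ce^{-cn}\qquad\text{for all }v. \tag{7.3}
$$

If $p_q(\mathsf Z_q\zeta')\le c_1/n$, a nearest element of $X_q$ has norm at most $C/n$. The ball of this radius in $X_q$ has a $(c_1/n)$-net of at most $C^{\dim X_q}$ points. Two vectors $\mathsf Z_q\zeta'$ attached to the same net point differ by at most $4c_1/n$ in $\ell^1$. By (7.3),
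$$
\mathbb P\big(p_q(\mathsf Z_q\zeta')\le c_1/n\big)\le C^{1+\dim X_q}e^{-cn}.
$$
If $r\le c_2\sqrt n$ with $c_2$ small and $n$ is large, this probability is at most $\frac12$. The left-hand side of (7.2) is then at least $c_1/20$. This is a contradiction once $\tau$ is fixed small enough. ∎

For this example and $1/D\le\varepsilon\le\varepsilon_0$, the smallest achievable maximal TT rank lies between two fixed positive powers of $D/\varepsilon$. In this range Theorem 5.7 is optimal up to the value of $\kappa$. The best exponent remains open.
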